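# MAP Inference over Non-Convex Constraints on Trees of Any Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the most likely configuration under non-convex linear constraints is hard even when the variables interact along a tree. Kurscheidt et al. (2026) solve this problem exactly on trees of bounded diameter, with bounds whose exponent grows linearly in the diameter. We remove the diameter assumption for both of their density families. Message passing runs in time $(L\rho)^{O(k)}$ on every forest, where $L$ is the input length, $k\le\log_2 n+1$ is the treedepth, and $\rho$ counts the affine maps obtained by composing constraint boundaries along a path. This recovers their result at bounded diameter. It is quasi-polynomial on all trees for order constraints and for difference constraints with polynomially bounded integer constants. We show that the quasi-polynomial bound is tight, and that the problem becomes NP-hard if any of the remaining structural hypotheses is dropped.

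## 1 Intro

A probabilistic model that must respect hard rules predicts by *constrained maximum a posteriori* (MAP) inference: it maximizes its density over the feasible set. When the rules are Boolean combinations of linear inequalities, the problem is called MAP(LRA).

Kurscheidt et al. (2026) proved MAP(LRA) tractable when the variables interact along a forest of **bounded diameter** and the density satisfies three closure conditions. They exhibit two such families of densities. For both, their bounds grow like $n^{\Theta(d)}$, with $n$ variables and diameter $d$. On trajectories, phylogenies and other deep trees this is exponential. We determine what depth actually costs.

First, **C1)** we bound the size of the messages on *every* forest (Sec. 4). The exponent becomes the treedepth, which is at most logarithmic in $n$. The base involves a parameter $\rho$ of the constraints that is automatically polynomial at bounded diameter. We also give guarantees in the bit model.

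Second, **C2)** we show that the bound $n^{O(\log n)}$ is attained, even when the only bivariate atoms compare two variables (Sec. 5).

Lastly, **C3)** we show that the remaining hypotheses are needed (Sec. 5). These are slow growth of $\rho$, treewidth one, and separable pieces.

## 2 Constrained MAP Inference on Forests

**Notation.** Logarithms in complexity bounds are in base 2. An *atom* is a linear equality or inequality, possibly strict. The formula $\Delta$ is a conjunction of clauses of atoms, each clause over at most two variables. The possibly unnormalized density $p$ is a product of nonnegative functions of at most two variables. Grouping by scope gives

$$[\![\mathbf x\models\Delta]\!]\;p(\mathbf x)=\prod_v F_v(x_v)\prod_{uv\in\mathcal E}F_{uv}(x_u,x_v).$$

The *global graph* has the variables as vertices and $\mathcal E$ as edges. We write OPT for the supremum of this product.

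**Densities.** We use the two families of Kurscheidt et al. Each factor has finitely many disjoint polyhedral pieces. On each piece it is *separable*, that is, a product of univariate functions. These are polynomials in $\Omega^{\mathsf{PP}}$ and exponentials of polynomials in $\Omega^{\mathsf{PEP}}$.

**Parameters.** There are $n\ge2$ variables. Let $c\ge2$ bound the number of pieces and atom occurrences in any one factor, and let $q\ge1$ bound the univariate degrees. Put

$$D=3nq\ \text{ for }\Omega^{\mathsf{PP}},\qquad D=q\ \text{ for }\Omega^{\mathsf{PEP}}.$$

The input is rational and has bit length $L$. Polynomials are written densely, so $n,c,q\le L$.

Let $d\ge1$ bound the diameter of every component, and let $k$ be the *treedepth*. This is the least number of rounds needed to delete all vertices, when each round deletes one vertex from each current component. Every forest has $k\le\min\{d+1,\log n+1\}$.

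**Messages.** Root each tree, and give each root a dummy parent with edge factor 1. For a vertex $v$ with parent $u$, the *belief* and the *message* are

$$b_v(y)=F_v(y)\prod_{w\text{ child of }v}m_w(y),\qquad m_v(x)=\sup_y F_{uv}(x,y)\,b_v(y).\tag{1}$$

The root messages are constants whose product is OPT. We assume that messages are finite, as the closure conditions of Kurscheidt et al. also require. Domains may be unbounded.

**Models of computation.** Kurscheidt et al. use polynomial root finding as a primitive. Accordingly, our *real model* has exact arithmetic and comparisons, and finds the real roots of a univariate polynomial at a cost polynomial in its degree. Exponentials are stored through their exponents. The *bit model* is the usual Turing model.

## 3 The SoTA of Exact Optimization on Trees

**Algebraic constraints.** The closest result is that of Kurscheidt et al. (2026). Their bounds on the number of pieces are $O(d\,c^{5d+1}(2n)^{d+1}q^{2d})$ for $\Omega^{\mathsf{PEP}}$ and $O(c^{5d+1}(n-d)^{2d}q^{2d}(2n)^{d+1}(d!)^2)$ for $\Omega^{\mathsf{PP}}$. Our single-edge step reformulates theirs, which builds on Zeng et al. (2020a). Zeng et al. (2020b) encode subset sum along a chain to show that integration is hard, and we reuse such chains. For satisfiability alone, Dabrowski et al. (2024) treat difference constraints with bounded constants at bounded treewidth.

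**Non-convex objectives on trees.** Del Pia and Khajavirad (2026) solve box-constrained quadratic programs on forests in polynomial time. They prove NP-hardness at treewidth two, and for quartics on paths. Their setting has no bivariate constraints or pieces. Kolmogorov et al. (2016) pass exact messages for truncated total variation on trees, with an exponential bound on the number of breakpoints. Our theorem lowers that bound to $n^{O(\log n)}$.

**Parametric shortest paths.** Gusfield (1980) bounds the number of breakpoints by $n^{O(\log n)}$ by repeatedly halving paths. Carstensen (1983) shows that this is tight, and Gajjar and Radhakrishnan (2019) treat polynomial weights. We borrow the halving argument, together with the heavy paths and weight-biased splitting of Sleator and Tarjan (1983). These tools handle one real parameter, whereas (1) maximizes over a new real variable at every edge. Our main step reduces the second situation to the first.

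## 4 Message Passing Without a Diameter Bound

Call an atom *slanted* if both of its variables have nonzero coefficients. Its boundary is then a line $x_v=\varphi(x_u)$, with $\varphi$ affine and invertible.

**Definition 4.1 (Chain count).** For an edge $uv$, let $\Phi_{uv}$ be the set of these maps, taken over the slanted atoms of both the constraint and the density. For a path $u=v_1,\dots,v_\ell=v$, let

$$\Phi_{uv}=\{\varphi_{\ell-1}\circ\dots\circ\varphi_1:\ \varphi_i\in\Phi_{v_iv_{i+1}}\},\qquad\Phi_{uu}=\{\mathrm{id}\}.$$

We call these *chain maps*. The *chain count* is $\rho=\max_{u,v}|\Phi_{uv}|$.

Univariate atoms and the polynomials do not affect $\rho$. We always have $\rho\le c^d$, but $\rho$ is often far smaller.

**Example 4.2 (Small chain counts).** The following hold on every forest.

- *Order atoms* $X_u\le X_v$ and $X_u=X_v$ give $\rho=1$. This covers truncated total variation, because each such edge splits into three edges with order atoms (Kolmogorov et al., 2016, Sec. 3.2).
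- The non-convex constraint $1\le|X_u-X_v|\le2$ on every edge gives $\rho\le4n+1$.
- Boolean combinations of atoms $\pm X_u\pm X_v\le a$, with integers $|a|\le U$, give $\rho\le2(2nU+1)$.

**Theorem 4.3 (MAP(LRA) on every forest).** *Let the global graph be a forest and let the density be in $\Omega^{\mathsf{PP}}$ or $\Omega^{\mathsf{PEP}}$. Then every message has at most $nS$ pieces, where*

$$S=\min\big\{(cD\rho d)^{O(k)},\ (cD)^{O(d)}\big\}.$$

*On a chain one may also take $S=n^{O(\log(cD\rho))}$. Moreover:*

1. *In the real model,* OPT *is computed exactly with $O(S\,n\log n)$ operations. For any $\varepsilon>0$, the same cost yields a feasible $\mathbf x$ with $p(\mathbf x)\ge(1-\varepsilon)\mathrm{OPT}$, or detects infeasibility. One can take $\varepsilon=0$ whenever the suprema in (1) are attained.*
2. *In the bit model,* OPT *is computed within a factor $1-\varepsilon$ in time $S\cdot\mathrm{poly}(L,\log\frac1\varepsilon)$. If $\Delta$ contains bounds on all variables, a feasible rational point of that quality is found in the same time. For $\Omega^{\mathsf{PEP}}$ with $q\le2$, the value $\ln\mathrm{OPT}$ is computed exactly in time $S\cdot\mathrm{poly}(L)$.*

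The hidden constants are absolute. The table compares the resulting bounds in the real model.

| Regime | Kurscheidt et al. | Theorem 4.3 |
|---|---|---|
| Any forest, $\rho\le\mathrm{poly}(L)$ | $L^{O(n)}$ | $L^{O(\log n)}$ |
| Chain, $\Omega^{\mathsf{PEP}}$, bounded $c,q,\rho$ | $n^{O(n)}$ | $n^{O(1)}$ |
| $d=O(\log n)$, $\Omega^{\mathsf{PEP}}$, bounded $c,q$ | $n^{O(\log n)}$ | $n^{O(1)}$ |
| $\Omega^{\mathsf{PEP}}$, bounded $c,q,d$ | $n^{O(d)}$ | $O(n\log n)$ |
| Bounded $d$ | $L^{O(1)}$ | $L^{O(1)}$ |

The proof is in App. A. The bound $(cD)^{O(d)}$ needs only careful accounting. The bound in terms of $k$ rests on the following idea.

**Why messages stay small.** The algorithm evaluates (1) from the leaves upward and merges adjacent identical pieces. It does not need to know $\rho$ or $k$.

When the parent variable moves, an optimal child either follows a slanted line or stays still. Call the edge *tight* in the first case and *slack* in the second. A slack child rests at a local maximum or at a fixed boundary, and each local maximum can create new pieces. Counting pieces and local maxima in alternation therefore loses a factor at every edge.

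We avoid this alternation. Along a path, the part below the first slack edge contributes only a constant multiplier, and such a multiplier does not move a local maximum. So the *positions* of all local maxima are determined by runs of tight edges. A tight run has one real parameter and at most $\rho$ states per vertex, which allows Gusfield's halving argument. Weighting the halving by the side branches makes the losses telescope over the tree.

## 5 The Limits of Tractability

All algorithms in this section are in the bit model. The proofs are in App. B.

**The quasi-polynomial bound is tight.** For $\Omega^{\mathsf{PEP}}$ with bounded $c,q,\rho$, chains take polynomial time. Branching alone changes this.

**Theorem 5.1 (Tightness).** *Consider trees with densities in $\Omega^{\mathsf{PEP}}$, $q=2$ and $c=O(1)$, whose only slanted atoms are order atoms.*

- *(a) Messages can have $n^{\Omega(\log n)}$ pieces.*
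- *(b) If* OPT *can be approximated within a factor 2 in polynomial time, then* FPT = W[1].
- *(c) If it can be so approximated in time $L^{o(\log L)}$, then 3-SAT with $N$ variables can be solved in time $2^{o(N)}$.*

Part (a) is unconditional. The conclusion of (c) would contradict the exponential time hypothesis (Impagliazzo et al., 2001). A refutation of that hypothesis has been claimed (see Dias and Lima, 2026), so we state (c) only as an implication.

**The chain count marks the boundary.** Fix a finite set $\Gamma$ of invertible rational affine maps that contains the identity and is closed under inverses. A *$\Gamma$-instance* has $\Phi_{uv}\subseteq\Gamma$ on every edge.

**Theorem 5.2 (Dichotomy).** *If all maps in $\Gamma$ have slope $\pm1$, or all share a fixed point, then $\rho=n^{O(1)}$ and Theorem 4.3 holds for $\Gamma$-instances with $S=L^{O(\log n)}$. Otherwise, feasibility of $\Gamma$-instances is NP-hard on chains.*

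Theorem 5.1 applies to every $\Gamma$ of the first kind, since it uses only the identity.

**Treewidth one and separability are needed.**

**Theorem 5.3.** *Even without slanted atoms, computing* OPT *is NP-hard:*

- *(a) at treewidth two, for $\Omega^{\mathsf{PEP}}$ with $q=2$ and $c=O(1)$;*
- *(b) on chains, if the pieces may be exponentials of non-separable quadratics.*

Part (b) is the reason we work with the two separable families rather than with abstract closure conditions.

## 6 Conclusion

For the two families of Kurscheidt et al., bounded diameter can be replaced by a polynomial chain count. The resulting worst-case message size is quasi-polynomial, and this is optimal. Our results are theoretical. It remains open which properties of learned densities rule out the worst case.

## A Message Passing Without a Diameter Bound

### A.1 Counting Pieces

A *basic* function is a polynomial for $\Omega^{\mathsf{PP}}$. For $\Omega^{\mathsf{PEP}}$ it is zero or the exponential of a polynomial. Every product below uses at most one univariate input function per vertex and two per edge. So all degrees are at most $D$.

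A *breakpoint* of $f:\mathbb R\to\mathbb R$ is a point with no neighbourhood on which $f$ is basic. The number of pieces $|f|$ is one plus the number of breakpoints. Values at discontinuities are stored separately. A *proper maximum* is a local maximum with no neighbourhood on which $f$ is constant.

**Proposition A.1.** *Invertible affine substitutions preserve $|f|$. A function $f$ has at most $D|f|$ proper maxima. Also,*

$$\Big|\prod_i f_i\Big|\le\sum_i|f_i|,\qquad\Big|\max_{1\le i\le j}f_i\Big|\le j^2D\sum_i|f_i|.$$

*Proof.* The first claim is clear. A proper maximum is a breakpoint or one of at most $D-1$ critical points of a non-constant piece. For the inequalities, overlay the breakpoints and note that two distinct basic functions agree in at most $D$ points. ∎

### A.2 One Edge

Fix an edge $e$ with factor $F(x,y)$, maps $\Phi$, child belief $b$ and message $m$.

**Cells.** Let $C_e$ be the set of abscissae of the vertical atom boundaries and of the intersection points of atom boundaries. Over each point of $C_e$, and over each component $I$ of $\mathbb R\setminus C_e$, the non-vertical boundaries have a fixed order. They cut the region above into *graphs* $y=l(x)$ and open *bands* $l(x)<y<u(x)$, whose sides may be infinite. This gives $O(c^3)$ cells.

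On a cell $\sigma$ we have $F=f_\sigma(x)g_\sigma(y)$. Since $F\ge0$, we may replace both functions by their absolute values. They are then nonnegative and continuous on $\mathbb R$, with at most $q+1$ pieces. If $F$ vanishes on $\sigma$, take both to be zero.

**Peaks.** Put $h_\sigma=g_\sigma b$. The set $P_\sigma$ of *peaks* consists of the discontinuities of $b$ and the proper maxima of $h_\sigma$. Write $h^*(z)=\max\{h(z^-),h(z),h(z^+)\}$. For $l<u$,

$$\sup_{l<y<u}h_\sigma(y)=\max\big\{h_\sigma(l^+),\ h_\sigma(u^-),\ h^*_\sigma(z):z\in P_\sigma\cap(l,u)\big\}.\tag{2}$$

Indeed, $h_\sigma$ is continuous on each component of $(l,u)\setminus P_\sigma$. If its supremum there exceeded both end limits, its leftmost maximizer there would be a proper maximum.

**Tight and slack terms.** For $\varphi\in\Phi$ and $x\notin C_e$, let $T^\varphi(x)$ be the maximum of $f_\sigma(x)g_\sigma(\varphi(x))$ over three cells above $x$: the graph of $\varphi$ and its two adjacent bands. Set $T^\varphi=0$ on $C_e$.

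A *slack term* is a function $\kappa f_\sigma$ restricted to an **open** interval, where $\sigma$ lies over a component $I$. There are two types.

1. For a horizontal graph, $\kappa$ is the value of $h_\sigma$ at its height. For a horizontal or infinite side of a band, $\kappa$ is the limit of $h_\sigma$ at that side from within the band. The interval is $I$.
2. For a band and $z\in P_\sigma$, we take $\kappa=h_\sigma^*(z)$ on the interval $\{x\in I:l(x)<z<u(x)\}$.

These constants are finite because messages are finite. Let $s(x)$ be the maximum of the slack terms defined at $x$, or 0 if there are none.

Call $x$ *regular* if $x\notin C_e$ and $b$ is continuous at $\varphi(x)$ for every $\varphi\in\Phi$. By (2), every regular $x$ satisfies

$$m(x)=\max\Big\{s(x),\ \max_{\varphi\in\Phi}T^\varphi(x)\,b(\varphi(x))\Big\}.\tag{3}$$

The finitely many irregular points are evaluated directly, cell by cell, using (2).

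**Rounding.** For the bit model we fix $\delta\in[0,1)$. We allow each constant $\kappa$, and each value at an irregular point, to be multiplied by its own factor in $[1-\delta,1]$. Equation (3) then *defines* the computed message from the computed belief. Everything in A.2–A.4 holds for these computed functions, and $\delta=0$ is the exact case.

**Proposition A.2.**

- *(i) The message $m$ is continuous at every regular point.*
- *(ii) We have $|T^\varphi|\le(cD)^{O(1)}$, $\ |s|\le(cD)^{O(1)}(1+\max_\sigma|P_\sigma|)$ and $|m|\le(cD)^{O(1)}|b|$.*
- *(iii) The message is computed with $(cD)^{O(1)}|b|\log(2|b|)$ operations.*

*Proof.* (i) Let $x$ be regular. Nearby points are regular too, and the tight terms in (3) are continuous at $x$. A slack term could cause a jump only if $x$ is an endpoint of its interval. In that case it has type 2, with $z=\varphi(x)$ for a slanted side $\varphi$ of $\sigma$. Since $b$ is continuous at $z$,

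$$\kappa f_\sigma(x)\le f_\sigma(x)g_\sigma(z)b(z)\le T^\varphi(x)\,b(\varphi(x)).$$

So the term is dominated at its endpoint and causes no jump.

(ii) The bound on $T^\varphi$ follows from Proposition A.1. The maximum of the slack terms of one cell is $f_\sigma$ times a step function with at most $2|P_\sigma|+2$ breakpoints. Taking the maximum over the $O(c^3)$ cells bounds $|s|$. Finally, $|P_\sigma|\le|b|+D|h_\sigma|$, and there are at most $|C_e|+c|b|$ irregular points. So (3) bounds $|m|$.

(iii) Find the peaks by scanning the pieces, and store the values $h_\sigma^*$ in range-maximum trees. Each step of a step function, and each irregular point, then takes $O(c)$ queries. It remains to overlay $c^{O(1)}$ functions and find their crossings. ∎

### A.3 One Path

Let $v_1,\dots,v_\ell$ be a path that descends to a leaf, and write $b_i=b_{v_i}$. Let $U_i$ be the product of $F_{v_i}$ and the messages from the children of $v_i$ that are off the path. Put $K=cD\rho$.

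**Proposition A.3.** *There is an absolute constant $A$ such that, for all weights $w_i\ge1$ with sum $W$,*

$$|m_{v_1}|\le\ell^A\sum_{i=1}^{\ell}K^{A(1+\log(W/w_i))}\,|U_i|.$$

*Proof.* Write $C_i,T_i^\varphi,s_i$ for the data of the edge $v_iv_{i+1}$, and $\Phi_{ij}=\Phi_{v_iv_j}$. Set $C_\ell=\emptyset$, and let $s_\ell=1$, regarded as one slack term on $\mathbb R$.

**Step 1: unrolling up to the first slack edge.** For $i\le j$ and $\varphi\in\Phi_{ij}$, define the value of the best tight run:

$$R_{ij}^\varphi(t)=\max\ \prod_{a=i}^{j}U_a(t_a)\prod_{a=i}^{j-1}T_a^{\varphi_a}(t_a).$$

Here $t_i=t$ and $t_{a+1}=\varphi_a(t_a)$. The maximum is over all choices $\varphi_a\in\Phi_{a,a+1}$ with composition $\varphi$. This definition involves none of $s_1,\dots,s_\ell$.

Let $Z_i$ be the finite set of points $\varphi^{-1}(z)$, where $j\ge i$, $\varphi\in\Phi_{ij}$, and $z$ lies in $C_j$ or is a breakpoint of $U_j$. If $t\notin Z_i$, then $\psi(t)\notin Z_{i+1}$ for every $\psi\in\Phi_{i,i+1}$.

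By induction from $i=\ell$ down to 1, using Proposition A.2(i), the belief $b_i$ is continuous outside $Z_i$, and points outside $Z_i$ are regular for the edge $v_iv_{i+1}$. We can therefore substitute (3) repeatedly. Since all functions are nonnegative, this gives

$$b_i(t)=\max_{j\ge i}\ \max_{\varphi\in\Phi_{ij}}R_{ij}^\varphi(t)\,s_j(\varphi(t))\qquad(t\notin Z_i).\tag{4}$$

**Step 2: tight runs have few pieces.** Let $r(i,j)=\max_\varphi|R_{ij}^\varphi|$, taken to be 0 if $i>j$ or $\Phi_{ij}=\emptyset$. Choose a weighted median $a\in[i,j]$, so that $[i,a-1]$ and $[a+1,j]$ each carry at most half the weight of $[i,j]$. Writing composition as juxtaposition,

$$R_{ij}^\varphi(t)=\max_{\alpha,\psi,\chi}\ R_{i,a-1}^{\alpha}(t)\;T_{a-1}^{\psi}(\alpha t)\;U_a(\psi\alpha t)\;T_a^{\chi}(\psi\alpha t)\;R_{a+1,j}^{\beta}(\chi\psi\alpha t).$$

Here $\alpha\in\Phi_{i,a-1}$, $\psi\in\Phi_{a-1,a}$ and $\chi\in\Phi_{a,a+1}$. The map $\beta=\varphi(\chi\psi\alpha)^{-1}$ is required to lie in $\Phi_{a+1,j}$. If $a=i$ or $a=j$, the factors of the empty side are omitted and its maps are the identity.

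There are at most $\rho c^2$ terms. So, for an absolute constant $A_0$,

$$r(i,j)\le K^{A_0}\big(r(i,a-1)+|U_a|+r(a+1,j)\big).$$

A segment at recursion depth $e$ has weight at most $W/2^e$. Hence an index $a$ is chosen as the median at depth at most $\log(W/w_a)$. For all $i,j$ we obtain

$$r(i,j)\le Q:=\sum_{a=1}^\ell K^{A_0(1+\log(W/w_a))}|U_a|.$$

Also $|Z_i|\le\rho\sum_j(|U_j|+|C_j|)\le K^{O(1)}Q$.

**Step 3: every peak comes from a tight run.** Let $\sigma$ be a cell of the edge above $v_i$, and let $t\in P_\sigma\setminus Z_i$. Since $b_i$ is continuous at $t$, the point $t$ is a proper maximum of $h=g_\sigma b_i$. Since $h\ge0$, this forces $h(t)>0$.

Choose $j$, $\varphi$ and a slack term $\kappa f$ of $s_j$ that attain (4) at $t$. Then $\kappa>0$. Put

$$H=g_\sigma\cdot R_{ij}^\varphi\cdot(f\circ\varphi).$$

The interval of the slack term is open. So (4) gives $\kappa H\le h$ near $t$, with equality at $t$. Thus $t$ is a local maximum of $H$.

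If $H$ were constant near $t$, we would have $h(t)=\kappa H\le h\le h(t)$ near $t$, and $h$ would be constant there too. Hence $t$ is a proper maximum of $H$.

The function $H$ depends neither on $\kappa$ nor on the interval of the slack term. For fixed $\sigma$ there are thus only $O(\ell\rho c^3)$ possible functions $H$, each with at most $Q+2q+2$ pieces. By Proposition A.1,

$$|P_\sigma|\le\ell K^{O(1)}Q.$$

**Step 4: assembling.** Proposition A.2(ii) now gives $|s_j|\le\ell K^{O(1)}Q$ for all $j$ simultaneously. Outside $Z_1$, equation (4) expresses $b_1$ as a maximum of at most $\ell\rho$ functions of this size. Hence $|b_1|\le\ell^4K^{O(1)}Q$. One more application of Proposition A.2(ii) bounds $|m_{v_1}|$. ∎

### A.4 Complexity on the Whole Forest

Let $n_v$ be the number of vertices in the subtree of $v$. Note that $|F_v|\le c+1$.

**The bound in terms of treedepth.** Define

$$\omega(v)=1+\omega(v')+\omega(v''),$$

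where $v'$ and $v''$ are the children with the largest and second largest $\omega$. A missing child counts as 0.

Then $\omega(v)$ is the number of vertices of a subtree of maximum degree at most 3. That subtree has treedepth at most $k$, and deleting a vertex from a connected part of it leaves at most three components. Therefore $\omega(v)\le1+3+\dots+3^{k-1}<3^k$.

Put $J=K(d+1)$. We prove by induction that

$$|m_v|\le(c+1)\,n_v\,J^{2A(1+\log\omega(v))}.\tag{5}$$

Take the path with $v_1=v$ and $v_{i+1}=v_i'$, and the weights $w_i=1+\omega(v_i'')$. Their sum is $W=\omega(v)$. Since $\ell\le d+1$, Proposition A.3 gives

$$|m_v|\le\sum_iJ^{A(1+\log(W/w_i))}\Big(c+1+\sum_{u}|m_u|\Big),$$

where $u$ ranges over the children of $v_i$ off the path.

Each such $u$ satisfies $\omega(u)\le w_i$ and $2\omega(u)\le\omega(v_i)\le W$. Hence

$$1+\log(W/w_i)\le2\log(W/\omega(u)).$$

By the induction hypothesis, $u$ contributes at most $(c+1)n_uJ^{2A(1+\log W)}$. Each path vertex contributes at most $(c+1)J^{2A(1+\log W)}$. Summing proves (5), and so $|m_v|\le n_v(cD\rho d)^{O(k)}$.

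**The other two bounds.** Propositions A.1 and A.2 give

$$|m_v|\le(cD)^{O(1)}\Big(1+\sum_{w\text{ child of }v}|m_w|\Big).$$

Induction on the height yields $|m_v|\le n_v(cD)^{O(d)}$. On a chain, Proposition A.3 with unit weights yields $|m_v|\le n^{O(\log K)}$.

**Proof of Theorem 4.3(1).** Form each product in (1) by balanced merging, and each message by Proposition A.2(iii). We have $\sum_vn_v\le n(d+1)$. So the total cost is $O(S\,n\log n)$, after enlarging the hidden constants in $S$.

Suppose $\mathrm{OPT}>0$. Proceed downward from the roots. Given the parent's value $x$, scan the pieces to find $y$ with

$$F_{uv}(x,y)\,b_v(y)\ge(1-\varepsilon/n)\,m_v(x).$$

The resulting product of factors is at least $(1-\varepsilon/n)^n\,\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. We may assume $\varepsilon<1$, so this product is positive and the point is feasible. If the suprema are attained, choose maximizers instead.

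If $\mathrm{OPT}=0$, a second run with $p\equiv1$ finds a feasible point or shows that there is none. ∎

### A.5 Complexity in the Bit Model

We prove Theorem 4.3(2). Rounding with $\delta=\varepsilon/n$ returns a value in $[(1-\varepsilon)\mathrm{OPT},\mathrm{OPT}]$, and the piece bounds already cover rounding. It remains to bound the sizes of the numbers. We assume $\varepsilon\le1/2$.

**Monomials and special points.** A *monomial* is a product of univariate input functions, each composed with a chain map, that uses each vertex and each side of each edge at most once. Up to absolute values, it is a basic function with rational coefficients of $\mathrm{poly}(L)$ bits.

A point is *special* if it is of one of two kinds:

- a preimage under a chain map of a breakpoint of some $F_w$, a point of some $C_e$, the height of a horizontal boundary, or 0;
- a critical point of a non-constant monomial.

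Special points are algebraic numbers of bit size $\mathrm{poly}(L)$. By Proposition A.2(i) and induction, all discontinuities and irregular points are of the first kind.

**All peaks are special.** Let $Z_v^*$ consist of the points $\varphi^{-1}(z)$, where $w$ is in the subtree of $v$, $\varphi\in\Phi_{vw}$, and $z$ is a breakpoint of $F_w$ or lies in $C_e$ for an edge $e$ from $w$ to a child.

For every $t\notin Z_v^*$, some constant multiple of a monomial is at most $b_v$ near $t$ and equals it at $t$. This follows by induction. For each child, take a term that attains (3), and apply the hypothesis to the child's belief if the term is tight. Then multiply over the children and by the active piece of $F_v$.

As in Step 3, a peak outside $Z_v^*$ is therefore a proper maximum of a monomial that is positive there. So it is special.

**Sizes.** Call each $\kappa$, and each value at an irregular point, a *stored constant*. Every piece of a belief is a monomial times stored constants from disjoint subtrees. Every new constant is obtained by evaluating such an expression at special points. A finite nonzero limit at infinity belongs to a constant piece, which we may evaluate at 0.

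Unfolding this recursion, every nonzero stored constant is a product of $O(n)$ values of monomials at special points, up to a rounding factor in $[\frac12,1]$. For $\Omega^{\mathsf{PP}}$ it thus lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. For $\Omega^{\mathsf{PEP}}$ its logarithm has absolute value at most $2^{\mathrm{poly}(L)}$.

So the constant, or its logarithm, can be rounded down to a rational of $\mathrm{poly}(L,\log\frac1\varepsilon)$ bits. All pieces then have rational coefficients of this size. All breakpoints are roots of rational polynomials of this size and of degree at most $D$. Root isolation, comparison and sign evaluation for such numbers take polynomial time.

For $\Omega^{\mathsf{PEP}}$ with $q\le2$, special points are rational. The logarithm of each nonzero constant is then a sum of $O(n)$ rationals of $\mathrm{poly}(L)$ bits, and no rounding is needed.

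**A rational point.** Assume that the variables are bounded and that $\mathrm{OPT}>0$; if $\mathrm{OPT}=0$, use $p\equiv1$. Restrict each factor in turn to one of its cells. Then halve the range of each variable $\mathrm{poly}(L,\log\frac1\varepsilon)$ times. At each step, keep the option with the largest computed value.

These restrictions add no slanted lines and increase $c$ by $O(1)$. With accuracy $\varepsilon/\mathrm{poly}(L,\log\frac1\varepsilon)$ per call, the supremum on the final polyhedron is at least $(1-\varepsilon/2)\mathrm{OPT}$.

On that polyhedron, $p$ or $\ln p$ is a single polynomial with Lipschitz constant $2^{\mathrm{poly}(L)}$. For $\Omega^{\mathsf{PP}}$ we also have $\mathrm{OPT}\ge2^{-\mathrm{poly}(L)}$. So after enough halvings, every point of the polyhedron has density at least $(1-\varepsilon)\mathrm{OPT}$. Linear programming returns a rational one. ∎

## B The Limits of Tractability

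Densities are described by their natural logarithms, which we call *scores*. Notation is local to each subsection.

### B.1 Proof of Theorem 5.1

A *gadget for $H$* is a rooted instance with $\ln b_{\rm root}=H$. Gadgets are added by identifying their roots. They can also be scaled by positive numbers, changed by additive constants, and translated, since order atoms are translation invariant.

Two further operations attach a new root $t$ to the old root $x$. In both, $\gamma\ge0$.

- **Clip$(\gamma)$** scores 0 if $x=t$ and $-\gamma$ otherwise. It produces $\max\{H,\ \sup H-\gamma\}$.
- **Jump$(\lambda,\gamma)$** requires $x\le t$. It scores 0 if $x=t$ and $-\lambda(t-x)-\gamma$ otherwise.

For a finite nonempty set $A$, put $G_{A,r}(t)=\max\{0,\ r^2-\mathrm{dist}(t,A)^2\}$. The next proposition multiplies the number of bumps by up to $B$ while roughly doubling the gadget.

**Proposition B.1.** *Let the points of $A$ be at least $4r$ apart, and let $\emptyset\ne E\subseteq\{0,\dots,B-1\}$. Put*

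$$r'=\frac r{16B},\qquad s_b=\frac r4+4br',\qquad A'=\{a+s_b:a\in A,\ b\in E\}.$$

*Then the points of $A'$ are at least $4r'$ apart. A gadget for $G_{A',r'}$ can be built from two gadgets for $G=G_{A,r}$ and at most $B+1$ further vertices.*

*Proof.* The spacing follows from $r/4\le s_b<r/2$. Put

$$\tau=\frac{r^2}{16},\qquad\lambda_b=2(r-s_b)\in[r,\tfrac32r],\qquad\gamma_b=s_b^2-\tau+\frac{\lambda_b^2}{128}\ge0.$$

Start from $H_0=32(G-r^2)=-32\min\{\mathrm{dist}(\cdot,A),r\}^2$. Apply Jump$(\lambda_b,\gamma_b)$ successively for all $b\in E$. Several jumps never score more than a single jump of the same total length that uses the smallest of their slopes (compare Kolmogorov et al., 2016, Prop. 2). The result is therefore

$$H_1(t)=\max\Big\{H_0(t),\ \sup_{b\in E,\ x<t}\big(H_0(x)-\lambda_b(t-x)-\gamma_b\big)\Big\}.$$

Use the second gadget to form $H_2(t)=G(t-r)+H_1(t)-\tau$. We claim that

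$$\max\{H_2(t),-r'^2\}=-\min\{\mathrm{dist}(t,A'),r'\}^2.\tag{6}$$

If $t$ lies in no interval $[a,a+2r]$ with $a\in A$, then $G(t-r)=0$ and $H_2(t)\le-\tau\le-r'^2$.

Otherwise write $t=a+s$ with $0\le s\le2r$, so that $G(t-r)=2rs-s^2\le r^2$. We bound the contribution to $H_2(t)$ of each source $x\le t$.

- If $\mathrm{dist}(x,A)\ge r$, it is at most $r^2-32r^2$.
- If $x$ is within $r$ of a point of $A$ other than $a$, then $t-x\ge3r$. It is at most $r^2-3r^2$.
- If $x=t$ and $s<r$, it is $2rs-33s^2-\tau\le r^2/33-r^2/16$.
- If $x=a+z$ with $|z|<r$ and jump $b$ is used, it is exactly
$$2rs-s^2-32z^2-\lambda_b(s-z)-\gamma_b-\tau=-(s-s_b)^2-32\,(z-\lambda_b/64)^2.$$

The first three bounds are below $-r'^2$, and the last value is at most $-\mathrm{dist}(t,A')^2$. This proves "$\le$" in (6).

If $|s-s_b|\le r'$, then $z=\lambda_b/64<r/8<s$ is allowed and gives $-(s-s_b)^2$. This proves "$\ge$".

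In particular $\sup H_2=0$. Applying Clip$(r'^2)$ and adding $r'^2$ gives $G_{A',r'}$. ∎

A gadget for $G_{\{0\},1}$ is obtained by applying Clip$(1)$ to $-t^2$ and adding 1. Now iterate Proposition B.1 with digit sets $E_1,\dots,E_h$. Put $r_j=(16B)^{-j}$. The resulting gadget has one bump of radius $r_h$ at each point

$$\mathrm{code}(\mathbf b)=\sum_{j=1}^h\Big(\frac{r_{j-1}}4+4b_jr_j\Big),\qquad\mathbf b\in E_1\times\dots\times E_h.$$

Distinct vectors in $\{0,\dots,B-1\}^h$ have codes at least $4r_h$ apart. The gadget has $O(2^hB)$ vertices, $c=O(1)$, $q=2$, and coefficients of $O(h\log(2B))$ bits.

**(a)** Take $B=2^h$ and full digit sets. Then $n=O(4^h)$, and the last message has $2^{h^2}$ bumps.

**(b), (c)** Take a constraint satisfaction problem with $h$ variables over $\{0,\dots,B-1\}$, whose constraints are given as lists of allowed tuples. For each constraint and each allowed tuple, build the gadget that fixes those digits and leaves the others free. Add all these gadgets and scale by $r_h^{-2}$.

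Within distance $r_h$ of $\mathrm{code}(\mathbf b)$, the score is a bump of height 1 times the number of constraints that $\mathbf b$ satisfies. Away from all codes it is zero. So $\ln\mathrm{OPT}$ is the largest number of simultaneously satisfiable constraints, and an estimate in $[\mathrm{OPT}/2,\mathrm{OPT}]$ determines this integer. The instance has length $2^h$ times a polynomial in $B$ and the size of the given problem.

Finding a clique of size $h$ is such a problem, and it is W[1]-complete (Downey and Fellows, 1995). This proves (b).

For (c), group the $N$ Boolean variables into $h=\lceil\sqrt N\rceil$ blocks of at most $h$ variables each, and take $B=2^h$. Each clause involves at most three blocks. So $L=2^{O(\sqrt N)}$ and $L^{o(\log L)}=2^{o(N)}$. ∎

### B.2 Proof of Theorem 5.2

If all slopes are $\pm1$, a chain map is $\pm x$ plus a signed sum of at most $n$ offsets from $\Gamma$. So $\rho\le2(2n+1)^{|\Gamma|}$. Maps with a common fixed point commute, so in that case $\rho\le(n+1)^{|\Gamma|}$.

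Otherwise some $g\in\Gamma$ has slope $\mu$ with $|\mu|>1$. Translate all coordinates so that $g(x)=\mu x$. Some $f\in\Gamma$ has $f(0)\ne0$. Then $gfg^{-1}f^{-1}$ is the translation by $\theta=(\mu-1)f(0)\ne0$. Conjugating it by $g^i$ gives the translation by $\mu^i\theta$.

We reduce from exact cover, with sets $S_1,\dots,S_m\subseteq\{1,\dots,N\}$. Let $\Lambda$ be the least even power of $\mu$ with $\Lambda\ge m+1$. Put

$$a_j=\theta\sum_{i\in S_j}\Lambda^i,\qquad a=\theta\sum_{i=1}^N\Lambda^i.$$

A subfamily is an exact cover if and only if its numbers $a_j$ sum to $a$. Indeed, in a nonzero combination of powers of $\Lambda$ with integer coefficients in $[-m,m]$, the leading term dominates. The translation by $a_j$ is a word $w_j$ over $\Gamma$ of polynomial length.

Fix a rational $\zeta\in(0,1)$ with $|\mu|(1-\zeta)>1+\zeta$, and let $I=[1-\zeta,1+\zeta]$. Choose an integer $M\ge1$ such that:

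- $|\mu|^{-M}\sum_j|a_j|\le\zeta$;
- no prefix of any $w_j$ maps a point of $g^M(I)$ into $I$.

A polynomially bounded $M$ suffices, because the prefixes are invertible affine maps of polynomial bit size.

For each $j$, build a segment of the chain that applies $g^M$, then $w_j$, then $g^{-M}$, one letter per edge. Its first edge carries the constraint $y=x\vee y=g(x)$. A later edge with letter $\gamma$ carries

$$(x\in I\wedge y=x)\vee(x\notin I\wedge y=\gamma(x)).$$

Concatenate the segments and fix the first variable to 1. By induction, every segment starts in $I$. If its first edge chooses $y=x$, the value stays fixed throughout the segment. Otherwise the value stays outside $I$ until the last step, and the segment adds $\mu^{-M}a_j$.

So the last variable can equal $1+\mu^{-M}a$ exactly when an exact cover exists. ∎

### B.3 Proof of Theorem 5.3

We reduce from subset sum, with positive integers $a_1,\dots,a_m$ and target $b$. Let $R$ be the least number of the form $2^{2^j}$ that exceeds $b+\sum_ia_i$. Write $[N]=\{0,\dots,N-1\}$.

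For (a), we first simulate a product of two variables with separable factors.

**Proposition B.2.** *Let $N=2^{2^i}\le R$, and let $\lambda$, $W\ge0$ and $\eta>0$ be rational. There is a series-parallel instance with terminals $x,y\in[0,R]$, with $q=2$ and no slanted atoms, whose best score $H(x,y)$ satisfies*

$$H(x,y)\le\lambda xy-W\,\mathrm{dist}(x,[N])^2+\eta,\qquad H(x,y)\ge\lambda xy\ \text{ if }x\in[N].$$

*It can be built in polynomial time.*

*Proof.* For $N=2$, use a middle variable $z\in\{0,1\}$ and the score $\lambda zy-W'(x-z)^2$, where $W'=W+(\lambda R)^2/(4\eta)$. Both edge factors are separable on the pieces $z=0$ and $z=1$. The upper bound follows from $|\lambda|R|x-z|\le\eta+(\lambda R)^2(x-z)^2/(4\eta)$. The lower bound follows by taking $z=x$.

To pass from $N$ to $N^2\le R$, put $C=3R^2$ and $W'=WC^2+(\lambda RC)^2/(2\eta)$. Introduce $u,v,u',v'\in[0,R]$ and expand

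$$\lambda(Nu+v')y-W'(x-Nu-v)^2-W'(x-Nu'-v')^2.$$

Keep the univariate terms. The eight cross terms are multiples of $ux,vx,uv,uy$ and $v'x,u'x,u'v',v'y$. Replace each by the instance for $N$ with that coefficient, penalty $W'$ and error $\eta/16$, taking the first listed variable as its first terminal.

Each group of four edges is a triangle at $x$ followed by an edge to $y$. So the graph is series-parallel.

For $x\in[N^2]$, let $(u,v)=(u',v')$ be the two base-$N$ digits of $x$. This gives the lower bound.

For the upper bound, let $e$ be the largest of $|x-Nu-v|$, $|x-Nu'-v'|$ and the distances of $u,v,u',v'$ from $[N]$. The score is at most

$$\lambda(Nu+v')y-W'e^2+\eta/2.$$

Rounding the two pairs to $[N]\times[N]$ gives the digits of two elements of $[N^2]$. Both are within $(N+2)e\le Re$ of $x$. If they coincide, then $|v-v'|\le2e$. If they differ, then $1\le2Re$, and so $|v-v'|\le R\le2R^2e$.

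In both cases $|Nu+v'-x|\le Ce$ and $\mathrm{dist}(x,[N^2])\le Ce$. The score is therefore at most

$$\lambda xy+|\lambda|RCe-W'e^2+\eta/2\ \le\ \lambda xy-WC^2e^2+\eta,$$

which gives the upper bound.

The recursion has depth at most $\log\log R$. Each level multiplies the size by a constant. It also multiplies bit lengths by a constant and adds $O(\log R)$ to them. Both stay polynomial. ∎

**(a)** Take variables $s_i\in[0,R]$ and $z_i\in\{0,1\}$, with $s_0=0$ and $s_m=b$. Consider the score

$$-\sum_{i=1}^m(s_i-s_{i-1}-a_iz_i)^2.$$

The terms containing $z_i$ are separable on the pieces $z_i=0$ and $z_i=1$. Replace each term $2s_{i-1}s_i$ using Proposition B.2, with $N=R$, $W=0$ and $\eta=1/(2m^2)$.

The graph is a chain of triangles, each with one edge replaced by a series-parallel graph. So it has treewidth two.

A solution of the subset sum instance gives a score of at least 0. If there is no solution, the $m$ residuals always sum to a nonzero integer, so their squares sum to at least $1/m$. The score is then at most $-1/m+m\eta=-1/(2m)$.

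**(b)** Use the chain $s_0,y_1,s_1,\dots,y_m,s_m$, with $s_i$ as above and $y_i\in[0,R]\cup[2R,3R]$. The two edges at $y_i$ have the following scores:

- for $y_i\le R$: $\ -(y_i-s_{i-1})^2$ and $-(s_i-y_i)^2$;
- for $y_i\ge2R$: $\ -(y_i-s_{i-1}-2R)^2$ and $-(s_i-y_i+2R-a_i)^2$.

The total score is 0 only if every difference $s_i-s_{i-1}$ is $0$ or $a_i$, and any such sequence extends to a point of score 0. The maximum is attained, by compactness. Hence $\mathrm{OPT}=1$ exactly when the subset sum instance has a solution. ∎
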